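\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\dem}{d_{\mathrm{EM}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\cost}{\mathsf{cost}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
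\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\est}{\widetilde{\boldsymbol{d}}}

\title{A Short Proof that Testing Implies Estimation for\\ Index-Invariant Properties in the Huge Object Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Huge Object model [Goldreich and Ron, TheoretiCS 23], an algorithm receives samples from a distribution over $\zo^n$ and pays for every bit of them that it reads.

It was proved in [Chakraborty et al., arXiv 24] that if a property is invariant under permuting the $n$ coordinates and is testable with a constant number of queries, then the distance from it can be estimated with a constant number of queries. That proof builds a regularity theory for distributions. It turns a $q$-query test into an estimator whose query bound is triply exponential in $q$.

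Here we give a short, self-contained proof, whose main part is three applications of one elementary entropy lemma. The resulting estimator has additive error $\eps$, makes $\poly(q,1/\eps)$ queries, and works for every $n$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

A distribution tester uses independent samples from an unknown distribution $\mu$ to tell whether $\mu$ has a property $\calP$ or is far from having it. When each sample is a very long string, the cost of reading it matters too. The \emph{Huge Object model} of Goldreich and Ron~\cite{GR23} accounts for this cost. The input is a distribution over $\zo^n$, the algorithm queries individual bits of its samples, and distances between distributions are Earth Mover distances over the normalized Hamming metric.

A property is \emph{index-invariant}~\cite{CFGMS23} if it is preserved when the same permutation of the coordinates is applied to all strings. Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen~\cite{CFGLMS24} proved that for these properties, testing implies distance estimation. From a test with $s$ samples, $q$ queries and proximity parameter $\Omega(\eps)$, they obtain an estimator with additive error $\eps$ that makes
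\[
\exp\bigl(\exp\bigl(2^{q}\cdot\poly(s,q,1/\eps)\bigr)\bigr)
\]
queries, provided that $n$ is large enough in terms of these parameters.

In this work we give a simpler proof of their theorem. It also yields a polynomial bound and removes the assumption on $n$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
If an index-invariant property $\calP$ has an $\eps/4$-tester making $q$ queries, then the distance of a distribution from $\calP$ can be estimated to within $\eps$ using $\poly(q,1/\eps)$ queries.
\end{theorem}

Apart from elementary probability, the proof relies only on the inequalities of Pinsker and McDiarmid. The degree of the polynomial is large, and we make no attempt to reduce it.

\subsection{Technical overview}

\subsubsection{Repairing a sample}
The estimator takes $m$ samples and reads all of them at the same $m$ random coordinates. It then looks for the cheapest \emph{repair} $N\in\zo^{m\times m}$ of the matrix that it has read. A repair pays for the fraction of entries it changes, and for the probability that the tester rejects a random $k\times k$ block of it, where $k\ll m$. The output is the minimum cost.

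The distribution in $\calP$ closest to $\mu$ supplies a cheap repair, so the output is not much too large. The difficulty is the converse. An optimal repair depends on the entire sample in an arbitrary way, and we have to extract from it a way of repairing $\mu$ itself.

\subsubsection{Exchangeability and locality}
Call a random matrix \emph{local} if each entry is decided by a fixed randomized rule that sees only a global random seed, the string of its row, the coordinate of its column, and private coins of that row and that column. Such a rule can be applied to every string and to all $n$ coordinates, so it does define a repair of $\mu$.

If ties are broken at random, the optimal repair is \emph{exchangeable}: renumbering the sample does not change its joint distribution with the sample. We use nothing else about it. Our main lemma says that a small block of any exchangeable matrix is close in distribution to a local one.

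\subsubsection{Redrawing}
A $b$-bit random variable has at most $b$ bits of entropy to lose. If we condition on longer and longer prefixes of the sample, we soon reach one after which $2k$ more sample points reveal almost nothing about the variable. It can then be redrawn from its conditional distribution with almost no effect on those points. We do this three times.
\begin{enumerate}
\item Each entry of the block is redrawn from short \emph{labels} of its row and its column. A label lists the entries that connect a sample point to a prefix of the sample.
\item Each label is redrawn from its own sample point and a \emph{seed}, which is a longer prefix together with its labels.
\item The labels in the seed are redrawn from a still longer prefix of unlabeled points. This makes the seed independent of the sample points of the block.
\end{enumerate}
Read in reverse order, these steps generate the block by a local rule.

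\subsection{Relation to prior works}

Distance estimation was introduced by Parnas, Ron and Rubinfeld~\cite{PRR06}. Testability does not imply estimability for properties of strings~\cite{FF06}. It does for dense graphs, by a theorem of Fischer and Newman~\cite{FN07} whose tower-type loss was reduced to a doubly exponential one in~\cite{GKS23}.

The proof in~\cite{CFGLMS24}, which is the only earlier one we know for the Huge Object model, follows the plan of~\cite{FN07}. It defines decompositions of $\mu$ called detailings, relates several notions of robustness for them, finds a robust detailing by queries, learns its statistics, and searches over quantized modifications of these statistics. Our estimator does not find or learn any decomposition of the input.

The closest work to ours in approach is that of Carenini and Seth~\cite{CS26}, who obtained a polynomial loss for dense graphs. The objective that we minimize, distance plus a penalty for rejection, appears in their Lemma~1, and short labels are central to their proof as well. They produce the labels by a counting lemma for derivatives of the tester and a boosting form of weak regularity. They then encode the choice of labels as a dense constraint satisfaction problem and invoke the large-arity subsampling theorem of Bernasconi et al.~\cite{BCCFM26}. Here the first redrawing step takes the place of the counting and regularity lemmas, and the other two take the place of the subsampling theorem.

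The entropy argument in Lemma~\ref{lem:redraw} is standard. It is known as pinning or correlation rounding~\cite{Mon08,BRS11,RT12}, and it underlies the entropy form of the regularity lemma~\cite{Tao06}. Our second step is essentially the information-theoretic proof of the finite de Finetti theorem~\cite{BH13,BGK23}. Our main lemma is a finite relative of the Aldous--Hoover theorem~\cite{Ald81,Hoo79}, which suggests its three levels. See~\cite{VA14,DTV21} for other finite versions, and~\cite{AT10} for an earlier use of exchangeability and local repair in property testing. The feature we need is that the seed is independent of the sample points, with a bound that does not depend on the size of their domain. Simply resampling rows and columns of the given matrix would not provide this.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} describes the model and puts testers in a canonical form. Section~\ref{sec:local} proves the main lemma, and makes no reference to testing. Section~\ref{sec:estimation} presents and analyzes the estimator.

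\section{Preliminaries}\label{sec:prelim}

Random variables are written in boldface, and $[n]=\{1,\ldots,n\}$, with $[0]=\emptyset$. For a sequence $(v_i)$ and a set or tuple of indices $S$, we write $v_S=(v_i)_{i\in S}$. Strings are numbered by superscripts, so $x^S=(x^i)_{i\in S}$. For a matrix $N$ and tuples $R,C$, the submatrix with rows $R$ and columns $C$ is $N_{R,C}$.

\subsection{Distribution distances}

For $x,y\in\zo^n$, let $d_H(x,y)$ be the fraction of coordinates on which they differ.

\begin{definition}[Earth Mover distance]
For distributions $\mu$ and $\tau$ over $\zo^n$, $\dem(\mu,\tau)$ is the minimum of $\Ex[d_H(\bx,\by)]$ over all \emph{couplings}, that is, joint distributions with $\bx\sim\mu$ and $\by\sim\tau$. It is a metric with values in $[0,1]$.
\end{definition}

The \emph{variation distance} between distributions on a finite set is $\dtv(P,Q)=\frac12\sum_z|P(z)-Q(z)|$. We write $\bX\approx_\delta\bX'$ if the distributions of $\bX$ and $\bX'$ are at variation distance at most $\delta$. A \emph{randomized map} always uses fresh coins.

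\begin{observation}\label{obs:tv}
\leavevmode
\begin{enumerate}
\item[(i)] If $\bX\approx_\delta\bX'$, then $F(\bX)\approx_\delta F(\bX')$ for every randomized map $F$.
\item[(ii)] If randomized maps $F_1,\ldots,F_p$ each satisfy $F_i(\bX)\approx_\delta\bX$, then $F_p(\cdots F_1(\bX)\cdots)\approx_{p\delta}\bX$.
\end{enumerate}
\end{observation}
\begin{proof}
For (i), couple $\bX$ and $\bX'$ so that they differ with probability at most $\delta$, and use the same coins on both. For (ii), induction and (i) give $F_p(F_{p-1}(\cdots F_1(\bX)\cdots))\approx_{(p-1)\delta}F_p(\bX)\approx_\delta\bX$.
\end{proof}

\subsection{The testing model}

An algorithm in the Huge Object model knows $n$. It may request independent samples from the input distribution, and may query any bit of any sample it has requested. We count queries and do not restrict computation.

We fix $n$ throughout. A \emph{property} $\calP$ is a nonempty compact set of distributions over $\zo^n$, and $\dem(\mu,\calP)=\min_{\tau\in\calP}\dem(\mu,\tau)$.

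\begin{definition}[Tester]
A \emph{$\gamma$-tester} for $\calP$ is a possibly adaptive algorithm that accepts each $\tau\in\calP$ with probability at least $2/3$, and rejects each $\tau$ with $\dem(\tau,\calP)>\gamma$ with probability at least $2/3$.
\end{definition}

\begin{definition}[Index-invariance]
For a permutation $\pi$ of $[n]$, let $\tau_\pi$ be the distribution of $(\by_{\pi(1)},\ldots,\by_{\pi(n)})$ for $\by\sim\tau$. The property $\calP$ is \emph{index-invariant} if $\tau\in\calP$ implies $\tau_\pi\in\calP$ for all $\pi$. In this case $\dem(\tau_\pi,\calP)=\dem(\tau,\calP)$ for all $\tau$ and $\pi$.
\end{definition}

\subsection{Canonical testers}

We use a variant of the canonical form from~\cite{CFGMS23}, which follows~\cite{GT03}. Our coordinates are drawn independently, and repetitions among them are ignored.

\begin{definition}[$k$-canonical tester]
Given $j\in[n]^k$, call column $c$ of a $k\times k$ matrix \emph{new} if $j_c\notin\{j_1,\ldots,j_{c-1}\}$. A \emph{$k$-canonical tester} is a function $f:[n]^k\times\zo^{k\times k}\to[0,1]$ such that $f(j,B)$ depends only on $j$ and the new columns of $B$. Its \emph{rejection probability} on $\tau$ is
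\[
\rej(\tau)=\Ex\Bigl[f\bigl(\bj,(\by^r_{\bj_c})_{r,c\in[k]}\bigr)\Bigr],
\]
where $\by^1,\ldots,\by^k\sim\tau$ and the uniformly random $\bj\in[n]^k$ are independent.
\end{definition}

\begin{lemma}\label{lem:canonical}
Let $\gamma\in(0,1)$, and let $\calP$ be an index-invariant property with a $\gamma$-tester making at most $q\ge1$ queries. For some $k=\poly(q,1/\gamma)$ there is a $k$-canonical tester such that $\rej(\tau)\le\gamma$ whenever $\tau\in\calP$, and $\rej(\tau)\ge1-\gamma$ whenever $\dem(\tau,\calP)>\gamma$.
\end{lemma}
\begin{proof}
A majority vote gives a $\gamma$-tester $\calA$ with error at most $\gamma/2$ and $q'=O(q\log(2/\gamma))$ queries. By index-invariance, its error is still at most $\gamma/2$ if we run it on $\tau_\pi$ for a uniformly random $\pi$.

Reveal the samples and $\pi$ only as they are needed. The $r$-th distinct sample that $\calA$ queries is answered from $\by^r$. The $i$-th distinct coordinate that it queries is mapped to the $i$-th distinct value in an infinite sequence $\bj_1,\bj_2,\ldots$ of independent uniform coordinates. The run needs at most $q'$ samples and at most $p=\min\{q',n\}$ distinct values.

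Until $p$ values have appeared, each term of the sequence is a new value with probability at least $1-(p-1)/n\ge1/p$. The expected wait for $p$ values is therefore at most $p^2$. By Markov's inequality, they appear among the first $k=\lceil2(q')^2/\gamma\rceil$ terms except with probability at most $\gamma/2$.

If $j\in[n]^k$ has at least $p$ distinct values, let $f(j,B)$ be the probability that $\calA$ rejects when it is answered in this way from the new columns of $B$. Otherwise let $f(j,B)=1$. The total error is at most $\gamma$.
\end{proof}

\subsection{Two probabilistic inequalities}

Logarithms are in base $2$. For finite-valued random variables, the \emph{conditional entropy} is $H(\bZ\mid\bV)=-\sum_{z,v}\Pr[\bZ=z,\bV=v]\log\Pr[\bZ=z\mid\bV=v]$. It lies in $[0,b]$ if $\bZ$ takes at most $2^b$ values.

\begin{lemma}[Pinsker's inequality, see~\cite{CT06}]\label{lem:pinsker}
Distributions $P,Q$ on a finite set satisfy $\dtv(P,Q)^2\le\sum_zP(z)\log\frac{P(z)}{Q(z)}$.
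\end{lemma}

\begin{lemma}[McDiarmid's inequality~\cite{McD89}]\label{lem:mcdiarmid}
Let $\bX$ be a real function of $m$ independent random variables, and suppose that changing any one of them changes $\bX$ by at most $\Delta$. Then $\Pr[|\bX-\Ex[\bX]|\ge\gamma]\le2\exp(-2\gamma^2/(m\Delta^2))$ for every $\gamma>0$.
\end{lemma}

\section{Exchangeability, redrawing and locality}\label{sec:local}

Fix a distribution $\mu$ over $\zo^n$. Let $\bx^1,\ldots,\bx^m\sim\mu$ and uniformly random $\bj_1,\ldots,\bj_m\in[n]$ all be independent. We call $\bv_i=(\bx^i,\bj_i)$ the $i$-th \emph{sample point}.

\subsection{Exchangeable and local matrices}

\begin{definition}[Exchangeable matrix]
Let $\bN\in\zo^{m\times m}$ be jointly distributed with $\bv=(\bv_1,\ldots,\bv_m)$. For a permutation $\sigma$ of $[m]$, put $\bv^\sigma_i=\bv_{\sigma(i)}$ and $\bN^\sigma_{r,c}=\bN_{\sigma(r),\sigma(c)}$. We call $\bN$ \emph{exchangeable} if $(\bv^\sigma,\bN^\sigma)$ has the same distribution as $(\bv,\bN)$ for every $\sigma$.
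\end{definition}

\begin{definition}[Local matrix]\label{def:local}
Let $R,C\subseteq[m]$. A random matrix $\bB\in\zo^{R\times C}$ is \emph{local} if it can be generated as follows. Draw a seed $\bw$, identically distributed $(\balpha_r)_{r\in R}$, and identically distributed $(\bbeta_c)_{c\in C}$, independently of each other and of $(\bx^R,\bj_C)$. Then, independently for all $(r,c)\in R\times C$, set $\bB_{r,c}=1$ with probability
\[
p(\bw,\bx^r,\balpha_r,\bj_c,\bbeta_c),
\]
where $p$ is a fixed function with values in $[0,1]$.
\end{definition}

The goal of this section is the following lemma.

\begin{lemma}[Main lemma]\label{lem:local}
Let $k\ge1$ be an integer, let $\gamma\in(0,1)$, and set
\begin{equation}\label{eq:m}
\ell=2k\lceil16k^4/\gamma^2\rceil,\qquad m=9\ell^4.
\end{equation}
Let $T$ consist of the last $2k$ elements of $[m]$, with first half $R$ and second half $C$. For every exchangeable $\bN\in\zo^{m\times m}$ there is a local $\bB\in\zo^{R\times C}$ such that
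\[
(\bx^R,\bj_C,\bN_{R,C})\approx_\gamma(\bx^R,\bj_C,\bB).
\]
\end{lemma}

\subsection{Redrawing a random variable}

\begin{definition}[Redrawing]
Let $\bZ$ and $\bV$ be finite-valued random variables, and let $\bU$ be a function of $\bV$. To \emph{redraw $\bZ$ from $\bU$} is to draw $\bZ'$, with fresh coins, from the conditional distribution of $\bZ$ given $\bU$. For values of $\bU$ of probability zero, we fix this distribution arbitrarily. We say that $\bZ$ is \emph{$\delta$-redrawable from $\bU$ alongside $\bV$} if $(\bV,\bZ)\approx_\delta(\bV,\bZ')$.
\end{definition}

\begin{lemma}\label{lem:redraw}
Let $b,g\ge1$ be integers, let $\delta>0$, and let $\ell=g\lceil\delta^{-2}\rceil$. Suppose that $\bZ$ takes at most $2^b$ values, and that each of the finite-valued variables $\bV_0,\bV_1,\ldots,\bV_{b\ell}$ is a function of the next. Then for some $0\le h\le b\ell-g$, the variable $\bZ$ is $\delta$-redrawable from $\bV_h$ alongside $\bV_{h+g}$.
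\end{lemma}
\begin{proof}
The $b\lceil\delta^{-2}\rceil$ differences $H(\bZ\mid\bV_h)-H(\bZ\mid\bV_{h+g})$, for $h=0,g,\ldots,b\ell-g$, sum to at most $b$. Choose $h$ for which the difference is at most $\delta^2$, and let $\bZ'$ be redrawn from $\bV_h$. Let $P$ and $Q$ be the distributions of $(\bV_{h+g},\bZ)$ and $(\bV_{h+g},\bZ')$. Their ratio is the conditional probability of the value of $\bZ$ given $\bV_{h+g}$, divided by its conditional probability given $\bV_h$. Hence Lemma~\ref{lem:pinsker} gives
\[
\dtv(P,Q)^2\le H(\bZ\mid\bV_h)-H(\bZ\mid\bV_{h+g})\le\delta^2.\qedhere
\]
\end{proof}

\subsection{From exchangeability to locality}

\begin{proofof}{Lemma~\ref{lem:local}}
We use Lemma~\ref{lem:redraw} three times, always with $g=2k$ and $\delta=\gamma/(4k^2)$, which agrees with the value of $\ell$ in~\eqref{eq:m}. Each time we apply it at fixed positions, and then move its conclusion to $T$ by a permutation $\sigma$. By exchangeability, the conclusion holds for $(\bv^\sigma,\bN^\sigma)$ too, with the same conditional distribution used for redrawing.

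\medskip\noindent\textbf{Step 1: the entries.}
For $0\le h\le\ell$, let $\bV_h$ consist of the points $\bv_i$ with $i\in[h]\cup\{m-1,m\}$, and of the entries of $\bN$ that have both indices in this set and at least one index in $[h]$. Lemma~\ref{lem:redraw} with $b=1$ gives $a\le\ell-2k$ such that $\bN_{m-1,m}$ is $\delta$-redrawable from $\bV_a$ alongside $\bV_{a+2k}$.

For $i\in[m]$, define the \emph{label} $\bZ_i$ and the \emph{labeled point} $\bY_i$ by
\[
\bZ_i=(\bN_{i,1},\ldots,\bN_{i,a},\bN_{1,i},\ldots,\bN_{a,i})\in\zo^{2a},\qquad \bY_i=(\bv_i,\bZ_i).
\]
Then $\bV_a$ holds the same data as $(\bY_{[a]},\bY_{m-1},\bY_m)$. So the redrawn bit equals $1$ with probability $p_0(\bY_{[a]},\bY_{m-1},\bY_m)$, for some function $p_0$.

Given $(r,c)\in R\times C$, choose $\sigma$ that fixes $[a]$ pointwise, sends $(m-1,m)$ to $(r,c)$, and sends $\{a+1,\ldots,a+2k\}$ to a superset of $T\setminus\{r,c\}$. The variable $\bV_{a+2k}$ computed from $(\bv^\sigma,\bN^\sigma)$ determines $\bY_{[a]\cup T}$ and every entry of $\bN_{R,C}$ other than $\bN_{r,c}$. Hence replacing $\bN_{r,c}$ by a fresh bit with mean $p_0(\bY_{[a]},\bY_r,\bY_c)$ moves the distribution of $(\bY_{[a]\cup T},\bN_{R,C})$ by at most $\delta$. Doing this for all $k^2$ entries and using Observation~\ref{obs:tv}, we get
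\begin{equation}\label{eq:entries}
(\bv_T,\bN_{R,C})\approx_{k^2\delta}F(\bY_{[a]\cup T}).
\end{equation}
Here $F$ is the randomized map that outputs $\bv_T$ and an $R\times C$ matrix of independent bits with means $p_0(\bY_{[a]},\bY_r,\bY_c)$.

\medskip\noindent\textbf{Step 2: the labels.}
Apply Lemma~\ref{lem:redraw} to $\bZ_m$, with $b=2\ell$ and the sequence $(\bY_{[a+h]},\bv_m)$ for $0\le h\le2\ell^2$. It gives $t$ with $a\le t\le3\ell^2-2k$ such that $\bZ_m$ is $\delta$-redrawable from $(\bY_{[t]},\bv_m)$ alongside $(\bY_{[t+2k]},\bv_m)$.

Given $i\in T$, choose $\sigma$ that fixes $[t]$ pointwise, sends $m$ to $i$, and sends $\{t+1,\ldots,t+2k\}$ to a superset of $T\setminus\{i\}$. Since $\sigma$ fixes $[a]$ pointwise, it just permutes the labeled points. Hence redrawing $\bZ_i$ from $(\bY_{[t]},\bv_i)$ moves the distribution of $\bY_{[t]\cup T}$ by at most $\delta$. Doing this for all $2k$ elements of $T$ and using Observation~\ref{obs:tv}, we get
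\begin{equation}\label{eq:labels}
\bY_{[a]\cup T}\approx_{2k\delta}G(\bY_{[t]},\bv_T).
\end{equation}
Here $G$ is the randomized map that keeps $\bY_{[a]}$ and $\bv_T$, and independently for each $i\in T$ draws a label from $(\bY_{[t]},\bv_i)$, using the same rule for all $i$.

\medskip\noindent\textbf{Step 3: the seed.}
The variable $\bZ_{[t]}$ has $2at\le6\ell^3$ bits. Apply Lemma~\ref{lem:redraw} to it, with $b=6\ell^3$ and the sequence $\bv_{[t+h]}$ for $0\le h\le6\ell^4$, noting that $t+6\ell^4\le m$. It gives $u$ with $t\le u\le m-2k$ such that $\bZ_{[t]}$ is $\delta$-redrawable from $\bv_{[u]}$ alongside $\bv_{[u+2k]}$.

A permutation that fixes $[u]$ pointwise and sends $\{u+1,\ldots,u+2k\}$ to $T$ shows that the same holds alongside $\bv_{[u]\cup T}$. Let $\bw$ be $\bY_{[t]}$ with its labels redrawn in this way. Then
\begin{equation}\label{eq:seed}
(\bY_{[t]},\bv_T)\approx_\delta(\bw,\bv_T).
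\end{equation}
Since $\bw$ is a function of $\bv_{[u]}$ and fresh coins, it is independent of $\bv_T$.

\medskip\noindent\textbf{Combining the steps.}
Define $\bB$ by $(\bv_T,\bB)=F(G(\bw,\bv_T))$. As $(k^2+2k+1)\delta\le\gamma$, equations \eqref{eq:entries}--\eqref{eq:seed} and Observation~\ref{obs:tv}(i) give $(\bv_T,\bN_{R,C})\approx_\gamma(\bv_T,\bB)$.

To see that $\bB$ is local, let $\bxi_i$ be the coins that $G$ uses for the label of $i$. Put $\balpha_r=(\bj_r,\bxi_r)$ for $r\in R$, and $\bbeta_c=(\bx^c,\bxi_c)$ for $c\in C$. Since $R$ and $C$ are disjoint, these variables, the seed $\bw$ and the pair $(\bx^R,\bj_C)$ are mutually independent. Given all of them, the entries of $\bB$ are independent. For the entry $(r,c)$, the three arguments of $p_0$ are fixed functions of $\bw$, of $(\bw,\bx^r,\balpha_r)$ and of $(\bw,\bj_c,\bbeta_c)$, respectively, as Definition~\ref{def:local} requires.
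\end{proofof}

\section{The estimation algorithm}\label{sec:estimation}

We can now prove the main theorem. It contains that of~\cite{CFGLMS24}, since it holds for every $n$, allows the tester any number of samples, and has a smaller query bound.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\eps\in(0,1)$. Let $\calP$ be an index-invariant property of distributions over $\zo^n$ that has an $\eps/4$-tester making at most $q\ge1$ queries. There is a non-adaptive algorithm that uses $\poly(q,1/\eps)$ samples and queries, and on every input distribution $\mu$ outputs a number $\est$ satisfying
\[
\Pr\bigl[|\est-\dem(\mu,\calP)|\le\eps\bigr]\ge2/3.
\]
The polynomial does not depend on $n$ or on $\calP$.
\end{theorem}

Set $\gamma=\eps/4$, take $k$ and $f$ from Lemma~\ref{lem:canonical}, and take $m$ from~\eqref{eq:m}. For strings $x=(x^1,\ldots,x^k)$, coordinates $j\in[n]^k$ and a matrix $B\in\zo^{k\times k}$, define
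\[
\loss(x,j,B)=\mathbf{1}\bigl[B_{1,1}\ne x^1_{j_1}\bigr]+f(j,B).
\]
The loss lies in $[0,2]$. It reads only the new columns of $B$, because the first column is always new. The algorithm appears in Figure~\ref{fig:estimate}.

\begin{figure}[ht!]
\begin{framed}
\noindent Procedure $\textsf{Estimate-Distance}(\mu,f,m)$

\smallskip
\noindent{\bf Input:} Huge Object access to $\mu$, a $k$-canonical tester $f$, and a sample size $m$.\\
{\bf Output:} An estimate $\est$ of $\dem(\mu,\calP)$.
\begin{enumerate}
\item Draw $\bx^1,\ldots,\bx^m\sim\mu$ and uniform $\bj_1,\ldots,\bj_m\in[n]$, all independently. Query $\bx^r_{\bj_c}$ for all $r,c\in[m]$.
\item For each $N\in\zo^{m\times m}$, let $\cost(N)$ be the average of $\loss(\bx^R,\bj_C,N_{R,C})$ over all pairs of tuples $R,C\in[m]^k$ whose $2k$ elements are distinct.
\item {\bf Return} $\est=\min_N\cost(N)$.
\end{enumerate}
\end{framed}
\caption{The \textsf{Estimate-Distance} procedure.}\label{fig:estimate}
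\end{figure}

The theorem follows from two bounds on the expected output, which we prove in Sections~\ref{sec:completeness} and~\ref{sec:soundness}.

\begin{lemma}\label{lem:completeness}
$\Ex[\est]\le\dem(\mu,\calP)+\gamma$.
\end{lemma}

\begin{lemma}\label{lem:soundness}
$\Ex[\est]\ge\dem(\mu,\calP)-3\gamma$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:main}}
The procedure uses $m$ samples and $m^2$ queries, where $m=O(k^{20}/\gamma^8)=\poly(q,1/\eps)$.

Each $i\in[m]$ occurs in a $2k/m$ fraction of the pairs $(R,C)$. Changing $(\bx^i,\bj_i)$ therefore changes the cost of every fixed $N$, and hence the minimum cost, by at most $4k/m$. Since $m\ge32k^2/\gamma^2$, Lemma~\ref{lem:mcdiarmid} gives
\[
\Pr\bigl[|\est-\Ex[\est]|\ge\gamma\bigr]\le2\exp\bigl(-\gamma^2m/(8k^2)\bigr)\le2e^{-4}<1/3.
\]
Outside this event, Lemmas~\ref{lem:completeness} and~\ref{lem:soundness} give $|\est-\dem(\mu,\calP)|\le4\gamma=\eps$.
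\end{proofof}

Both lemmas use the following identity, which is immediate from the definitions of $d_H$ and $\rej$.

\begin{observation}\label{obs:loss}
Let $\kappa$ be a coupling of $\mu$ and $\tau$. Draw $(\bx^1,\by^1),\ldots,(\bx^k,\by^k)\sim\kappa$ and a uniform $\bj\in[n]^k$, all independently. Then
\[
\Ex\Bigl[\loss\bigl(\bx^{[k]},\bj,(\by^r_{\bj_c})_{r,c\in[k]}\bigr)\Bigr]=\Ex_{(\bx,\by)\sim\kappa}[d_H(\bx,\by)]+\rej(\tau).
\]
\end{observation}

\subsection{Completeness (Proof of Lemma~\ref{lem:completeness})}\label{sec:completeness}

\begin{proofof}{Lemma~\ref{lem:completeness}}
Let $\tau\in\calP$ be closest to $\mu$, and let $\kappa$ be an optimal coupling of the two. Regard the samples of the algorithm as the first components of independent pairs $(\bx^r,\by^r)\sim\kappa$, and set $\bN_{r,c}=\by^r_{\bj_c}$. By Observation~\ref{obs:loss}, each term in the average defining $\cost(\bN)$ has expectation $\dem(\mu,\tau)+\rej(\tau)$. Thus $\Ex[\est]\le\Ex[\cost(\bN)]\le\dem(\mu,\calP)+\gamma$.
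\end{proofof}

\subsection{Soundness (Proof of Lemma~\ref{lem:soundness})}\label{sec:soundness}

\begin{proofof}{Lemma~\ref{lem:soundness}}
First, as in~\cite{CS26}, every distribution $\tau$ satisfies
\begin{equation}\label{eq:penalty}
\dem(\mu,\tau)+\rej(\tau)\ge\dem(\mu,\calP)-\gamma.
\end{equation}
If $\dem(\tau,\calP)\le\gamma$, this follows from the triangle inequality. Otherwise $\rej(\tau)\ge1-\gamma\ge\dem(\mu,\calP)-\gamma$.

Given the sample points $\bv$, choose $\bN$ uniformly among the matrices of minimum cost. For every permutation $\sigma$, the cost of $N^\sigma$ for $\bv^\sigma$ equals the cost of $N$ for $\bv$, so $\bN^\sigma$ is uniform among the minimizers for $\bv^\sigma$. Since $\bv^\sigma$ is distributed as $\bv$, the matrix $\bN$ is exchangeable. In particular, all terms in the average defining $\cost(\bN)$ have the same expectation. Take $R$, $C$ and the local matrix $\bB$ from Lemma~\ref{lem:local}. As the loss lies in $[0,2]$,
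\begin{equation}\label{eq:tolocal}
\Ex[\est]=\Ex\bigl[\loss(\bx^R,\bj_C,\bN_{R,C})\bigr]\ge\Ex\bigl[\loss(\bx^R,\bj_C,\bB)\bigr]-2\gamma.
\end{equation}

We now apply the rule $p$ that generates $\bB$ to all $n$ coordinates. Let $\btheta=(\bw,\bbeta(1),\ldots,\bbeta(n))$ consist of the seed and $n$ copies of the column variable, all independent. For each value $\theta=(w,\beta(1),\ldots,\beta(n))$, define a random pair $(\bx,\by)$ as follows. Draw $\bx\sim\mu$ and an independent copy $\balpha$ of the row variable. Then, independently for each $j\in[n]$, set $\by_j=1$ with probability $p(w,\bx,\balpha,j,\beta(j))$. The distribution $\kappa_\theta$ of this pair is a coupling of $\mu$ with some distribution $\tau_\theta$.

Draw $\btheta$, then independent pairs $(\bx^r,\by^r)\sim\kappa_{\btheta}$ for $r\in R$, and independent uniform coordinates $\bj_c$ for $c\in C$. The pair $(\bx^R,\bj_C)$ has the same distribution as before and is independent of $\btheta$. Condition on its value. The new columns $c$ have distinct coordinates $\bj_c$, so their variables $\bbeta(\bj_c)$ are independent and their entries use separate coins. Hence the new columns of $(\by^r_{\bj_c})_{r\in R,c\in C}$ have exactly the same joint distribution as those of $\bB$. The loss reads no other columns, so Observation~\ref{obs:loss} and~\eqref{eq:penalty} give
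\begin{align*}
\Ex\bigl[\loss(\bx^R,\bj_C,\bB)\bigr]
&=\Ex_{\btheta}\Bigl[\Ex_{(\bx,\by)\sim\kappa_{\btheta}}[d_H(\bx,\by)]+\rej(\tau_{\btheta})\Bigr]\\
&\ge\Ex_{\btheta}\bigl[\dem(\mu,\tau_{\btheta})+\rej(\tau_{\btheta})\bigr]\ge\dem(\mu,\calP)-\gamma.
\end{align*}
Together with~\eqref{eq:tolocal}, this proves the lemma.
\end{proofof}

\begin{thebibliography}{BCC{$^+$}26}

\bibitem[Ald81]{Ald81}
D.~J. Aldous.
Representations for partially exchangeable arrays of random variables.
\emph{Journal of Multivariate Analysis}, 11, 1981.

\bibitem[AT10]{AT10}
T.~Austin and T.~Tao.
Testability and repair of hereditary hypergraph properties.
\emph{Random Structures \& Algorithms}, 36, 2010.

\bibitem[BCC{$^+$}26]{BCCFM26}
M.~Bernasconi, M.~Castiglioni, A.~Celli, G.~Farina, and G.~Malavolta.
A subsampling theorem for constraint satisfaction problems with large arity.
arXiv:2608.00203, 2026.

\bibitem[BGK23]{BGK23}
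M.~Berta, L.~Gavalakis, and I.~Kontoyiannis.
A third information-theoretic approach to finite de Finetti theorems.
arXiv:2304.05360, 2023.

\bibitem[BH13]{BH13}
F.~G.~S.~L. Brand\~ao and A.~W. Harrow.
Quantum de Finetti theorems under local measurements with applications.
In \emph{STOC}, 2013. arXiv:1210.6367.

\bibitem[BRS11]{BRS11}
B.~Barak, P.~Raghavendra, and D.~Steurer.
Rounding semidefinite programming hierarchies via global correlation.
In \emph{FOCS}, 2011.

\bibitem[CFG{$^+$}23]{CFGMS23}
S.~Chakraborty, E.~Fischer, A.~Ghosh, G.~Mishra, and S.~Sen.
Testing of index-invariant properties in the huge object model.
In \emph{COLT}, 2023. arXiv:2207.12514.

\bibitem[CFG{$^+$}24]{CFGLMS24}
S.~Chakraborty, E.~Fischer, A.~Ghosh, A.~Levi, G.~Mishra, and S.~Sen.
Testing vs estimation for index-invariant properties in the huge object model.
arXiv:2412.02235, 2024.

\bibitem[CS26]{CS26}
G.~Carenini and C.~Seth.
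Testing implies distance estimation with polynomial loss.
arXiv:2611.04276, 2026.

\bibitem[CT06]{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem[DTV21]{DTV21}
P.~Dodos, K.~Tyros, and P.~Valettas.
Decompositions of finite high-dimensional random arrays.
arXiv:2102.11102, 2021.

\bibitem[FF06]{FF06}
E.~Fischer and L.~Fortnow.
Tolerant versus intolerant testing for Boolean properties.
\emph{Theory of Computing}, 2, 2006.

\bibitem[FN07]{FN07}
E.~Fischer and I.~Newman.
Testing versus estimation of graph properties.
\emph{SIAM Journal on Computing}, 37, 2007.

\bibitem[GKS23]{GKS23}
L.~Gishboliner, N.~Kushnir, and A.~Shapira.
Testing versus estimation of graph properties, revisited.
In \emph{APPROX/RANDOM}, 2023. arXiv:2305.05487.

\bibitem[GR23]{GR23}
O.~Goldreich and D.~Ron.
Testing distributions of huge objects.
\emph{TheoretiCS}, 2, 2023.

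\bibitem[GT03]{GT03}
O.~Goldreich and L.~Trevisan.
Three theorems regarding testing graph properties.
\emph{Random Structures \& Algorithms}, 23, 2003.

\bibitem[Hoo79]{Hoo79}
D.~N. Hoover.
Relations on probability spaces and arrays of random variables.
Preprint, Institute for Advanced Study, 1979.

\bibitem[McD89]{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem[Mon08]{Mon08}
A.~Montanari.
Estimating random variables from random sparse observations.
\emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem[PRR06]{PRR06}
M.~Parnas, D.~Ron, and R.~Rubinfeld.
Tolerant property testing and distance approximation.
\emph{Journal of Computer and System Sciences}, 72, 2006.

\bibitem[RT12]{RT12}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
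In \emph{SODA}, 2012.

\bibitem[Tao06]{Tao06}
T.~Tao.
Szemer\'edi's regularity lemma revisited.
\emph{Contributions to Discrete Mathematics}, 1, 2006.

\bibitem[VA14]{VA14}
A.~Volfovsky and E.~Airoldi.
Sharp total variation bounds for finitely exchangeable arrays.
arXiv:1407.6092, 2014.

\end{thebibliography}

\end{document}
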